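# A Square Law for Meta-Learning with Hidden Memoryless Task Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning algorithms are usually trained on data that has been cut into tasks, whereas a deployed agent sees an unmarked stream. We determine the worst-case statistical value of task boundaries, up to logarithmic factors, in the standard switching model. In this model each round keeps the current task with a known probability $p\ge 1/2$, and otherwise draws a new task from a fixed distribution. We show that the mean output of *any* bounded, Hilbert-valued learner that uses $n$ segmented tasks can be estimated to accuracy $\epsilon$ from an unsegmented stream containing $\tilde O(n^2/\epsilon^2)$ tasks. No separation between tasks is assumed and no boundary is detected. The result transfers guarantees for testing, for estimation in Hilbert norm, and for prediction under convex Lipschitz losses. The exponent 2 is optimal: in an explicit problem, the exponent rises from 1 to 2 and falls back toward 1 as tasks become less similar. The conversion is not efficient, and cannot be made so if learning parity with noise is hard. For gradient-based meta-learning, however, we give an exactly unbiased meta-gradient with constant memory. Its overhead is constant when episodes are at most a constant times the mean task length.

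## 1 Introduction

An agent that learns over a lifetime must solve its current problem and also extract from it something that helps with later ones. Meta-learning [1, 2] formalizes the second ability, and online meta-learning [3, 4] places it in a stream of tasks. Most of the theory assumes that the data arrive grouped by task.

In real streams this grouping is often missing. A common model [5, 6, 7] lets each round keep the current task with probability $p$ and otherwise switch without notice. The usual response is to recover the grouping. Sow, Lin, Liang and Zhang [7] threshold the loss of the current task model. They prove a regret bound when tasks are separated by a loss gap and each round holds enough samples to find every switch with high probability. Their bound also suggests a trade-off, since similarity helps transfer but conceals switches.

This leaves two questions open when switches cannot be found reliably. (1) *How much information do the boundaries carry?* The chance of guessing all boundaries of $n$ tasks is exponentially small in $n$. It is therefore conceivable that some problem needs exponentially more data without them. (2) *When can the boundaries be dispensed with cheaply?* An online agent needs a light update rule, and the mere existence of an estimator does not provide one.

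Our contributions are the following.

(1) (**Universal conversion**) For known $p$ and a fixed task distribution, $\tilde O(n^2/\epsilon^2)$ unsegmented tasks reproduce, to accuracy $\epsilon$, the mean output of any bounded Hilbert-valued learner that uses $n$ segmented tasks (Theorem 4.2). The bound does not depend on the dimension, the model class or the task distribution. For testing and for estimation of bounded parameters, $\tilde O(n^2)$ tasks suffice (Corollary 4.3).

(2) (**Matching lower bound**) For every $p\ge1/2$, we give a problem in which hiding the boundaries squares the number of tasks, up to logarithms. In this family we determine the exponent at every level of task similarity (Theorem 4.4).

(3) (**Efficient algorithms and their limit**) For known $p$, skipping ahead in the stream at random and flipping a sign gives an unbiased meta-gradient. This yields a convergence guarantee for smooth nonconvex objectives under distribution shifts (Theorem 4.6). For episodes of fixed length, a range for $p$ suffices (Theorem 4.7). Both results have an overhead exponential in the ratio of episode length to mean task length (or its known lower bound). No efficient conversion exists for all learners if learning parity with noise (LPN) is hard (Theorem 4.8).

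These results concern meta-training, that is, what can be learned about the task distribution. They do not bound the loss incurred just after an unannounced switch, so they complement the regret bound of [7] and do not imply it.

**Related Work: Task-agnostic meta-learning.** Harrison et al. [5] differentiate through a Bayesian change-point filter. Caccia et al. [6] and Sow et al. [7] detect switches from losses, and Rajasegaran et al. [8] never reset the task model. Switching regret can be controlled without detection for convex losses [9, 10] and for mean tracking [11]. None of these works bounds the cost of hiding boundaries from an arbitrary learner.

**Hidden Markov models.** The stream is a hidden Markov model, and segmented tasks are grouped samples from a mixture [12]. Sharp or nearly sharp rates are known for two-state models [13, 14, 15]. Our upper bound allows any number of latent tasks and requires no rank condition. Our lower bound uses the second moment method for hidden paths, as in [16].

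**Learning from corrupted data.** Undoing a known corruption with signed weights is an established idea for label noise [17, 18, 19] and quantum error mitigation [20]. It corrects one sample at a time. Applied to $n$ tasks together, the weights multiply and become exponentially large, which is the obstacle that Theorem 4.2 overcomes. Our proof combines the classical renewal equation and the variance formula for Poisson U-statistics [21] with a new bound on all derivatives of the inverse renewal map. Black-box simulations between adversarial corruption models appear in [22]. The contrast between statistical queries and parity learning goes back to [17, 23].

## 2 Background and Problem Formulation

**Background.** A *task* is a distribution $P$ on a measurable space $\mathcal Z$. An observation $z\in\mathcal Z$ may be one labeled example or a whole batch. Tasks are drawn from an unknown distribution $\mathbb P$. An *episode* consists of $m$ independent observations from one task, and has law
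$$\mu_m=\int P^{\otimes m}\,d\mathbb P(P).$$

*Episodic meta-learning.* Methods such as MAML [2] minimize $J(\theta)=\int F(\theta;\cdot)\,d\mu_m$. Here $F$ adapts the meta model $\theta$ on part of the episode and evaluates it on the rest.

**Meta-learning with hidden boundaries.** The first round draws a task from $\mathbb P$. Each later round keeps the task with probability $p$. With probability $q=1-p$ it draws a fresh task independently, and we say that a *boundary* occurs. Round $r$ reveals one observation $z_r$ from its task. The mean task length is $K=1/q$, so we count $\lceil nK\rceil$ rounds as $n$ *unsegmented tasks*.

*Segmented tasks.* A segmented task is the sequence of observations between consecutive boundaries. Segmented tasks are i.i.d. with law $\sum_{m\ge1}qp^{m-1}\mu_m$.

*Boundary-aware learners.* Let $\mathbb B$ be the unit ball of a separable Hilbert space. A *learner* is any measurable map $A$ from $n$ segmented tasks to $\mathbb B$, with internal randomness averaged out. Its output may be a decision, a parameter or a prediction. We write $\bar A=\mathbb E A$.

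*Task kernel.* Let $I$ be the kernel that keeps the task and $\Pi$ the kernel that redraws it. The task moves according to $Q=pI+q\Pi$, and
$$Q^j=p^jI+(1-p^j)\Pi. \tag{1}$$

## 3 Proposed Algorithms without Boundary Detection

Both algorithms cancel the effect of unknown boundaries by inserting additional boundaries at known positions, with negative weights.

**Conversion of an arbitrary learner:** Joining pieces from distant parts of the stream creates a sequence with a boundary at the joint. Algorithm 1 evaluates $A$ on all such artificial tasks and takes an alternating sum.

> **Algorithm 1: SPLICE**
>
> **Input:** learner $A$ with values in a closed convex set $\mathcal C\subseteq\mathbb B$, probability $p$, accuracy $\epsilon$.
>
> 1. Set $L=\lceil K\ln(2n/\epsilon)\rceil$, $N=\lceil128(qLn/\epsilon)^2\rceil$ and $H=\lceil K\ln(32N/\epsilon^2)\rceil$.
> 2. Draw $M\sim\mathrm{Poisson}(N)$. If $M>2N$, set $U=0$ and go to step 6.
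> 3. Repeat $M$ times: discard $H$ rounds, then record the next $L$ rounds as a *window*.
> 4. A *splicing with $k$ pieces* is an ordered list of nonempty prefixes of $k$ distinct windows, divided into $n$ nonempty consecutive groups, each of total length at most $L$. Concatenating within groups gives sequences $w_1,\dots,w_n$.
> 5. Set $U=\sum_{\text{splicings}}(-1)^{k-n}(q/N)^k A(w_1,\dots,w_n)$.
> 6. Return the projection $\hat A$ of $U$ onto $\mathcal C$.

**Update of the meta model:** For a single episode there is a much cheaper correction. Put
$$g=\lceil K\rceil,\qquad a_0=\frac{p^g}{1-p^g},\qquad a_1=\frac{q}{p(1-p^g)}.$$
By (1),
$$\Pi=(1+a_0)Q^{g+1}-a_0Q,\qquad I=(1+a_1)Q-a_1Q^{g+1}. \tag{2}$$
Thus "start a new task" and "stay in this task" are both signed combinations of advancing by $1$ and by $g+1$ rounds. Let $\Gamma=(1+2a_0)(1+2a_1)^{m-1}$.

> **Algorithm 2: SKIP**
>
> For each update $t=1,\dots,T$:
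>
> 1. Set $\xi=\Gamma$. With probability $a_0/(1+2a_0)$, advance one round and negate $\xi$. Otherwise advance $g+1$ rounds. Record the observation.
> 2. Repeat $m-1$ times: with probability $a_1/(1+2a_1)$, advance $g+1$ rounds and negate $\xi$. Otherwise advance one round. Record the observation.
> 3. With $e$ the recorded episode, set $\theta_{t+1}=\theta_t-\alpha\,\xi\,\nabla F(\theta_t;e)$.

**Memory:** SKIP stores one model and one episode, regardless of the length of the stream.

## 4 Theoretical Results

**Assumption 4.1.** The stream follows Section 2, with a fixed $\mathbb P$ and a known $p\in[1/2,1)$.

Nothing is assumed about $\mathbb P$. Some knowledge of $p$ is necessary for a universal statement. If all tasks coincide, the stream does not depend on $p$, while $\bar A$ can depend on it through the task lengths.

**Theorem 4.2.** *Suppose Assumption 4.1 holds. For every learner $A$ on $n$ segmented tasks and every $\epsilon\in(0,1]$, SPLICE reads*
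$$O\!\left(K\,\frac{n^2}{\epsilon^2}\,\log^3\frac{2n}{\epsilon}\right)$$
*rounds and satisfies $\mathbb E\|\hat A-\bar A\|^2\le\epsilon^2$. The implied constant is absolute. The error bound also holds conditionally on any earlier history of the stream.*

Intuitively, the law of a segmented task is a function of the window laws. Its power series has large coefficients, but its derivatives at the true window laws are small. The variance of the sum over all splicings depends only on these derivatives.

**Corollary 4.3.** *Suppose Assumption 4.1 holds.*

*(a) (Testing) Two classes of task distributions that can be distinguished with error at most $1/3$ from $n$ segmented tasks can be so distinguished from $O(n^2\log^3 2n)$ unsegmented tasks.*

*(b) (Prediction) Suppose a learner maps $n$ segmented tasks and a test input to a prediction in $\mathcal C$. Let the test case be independent of the training data, and let the loss be convex and 1-Lipschitz in the prediction. Then $\tilde O(n^2/\epsilon^2)$ unsegmented tasks give a predictor whose expected loss is larger by at most $\epsilon$.*

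*(c) (Estimation) For every learner $A$ and $\delta\in(0,1)$, there is an estimator $\hat\theta$ using $n^2\,\mathrm{polylog}(2n/\delta)$ unsegmented tasks such that, with probability at least $0.9$,*
$$\|\hat\theta-\theta^*\|\le\max\{12\,\mathbb E\|A-\theta^*\|,\ \delta\}\qquad\text{for all }\theta^*\in\mathbb B.$$

In (b), the test input may be the support set and query point of a few-shot episode. The result covers the 0–1 loss of randomized classifiers, and the model producing the predictions need not be convex.

We next show that the square is necessary. Fix $c>0$ and $D\ge2$, and let $\gamma=p^c$. There are two candidate representations with $D$ features each. An observation $z\in\{0,1\}^{2\times D}$ records which features predict that round's label correctly. In task $(b,j)$, the bit $z_{b,j}$ always equals 1, and the other bits are independent Bernoulli$(\gamma)$. The environment $\mathbb P_b$ draws $j$ uniformly.

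The goal is to identify the useful representation $b\in\{0,1\}$ with error at most $1/3$ in both environments. Let $n_{\rm seg}$ and $n_{\rm hid}$ be the least numbers of segmented and unsegmented tasks that suffice.

**Theorem 4.4.** *Under Assumption 4.1, with constants depending only on $c$,*
$$\left(\frac{D}{\log D}\right)^{1/\max\{1,c\}}\lesssim n_{\rm seg}\lesssim D^{1/\max\{1,c\}},$$
$$\left(\frac{D}{\log D}\right)^{1/\max\{1,c-1\}}\lesssim n_{\rm hid}\lesssim D^{1/\max\{1,c-1\}}.$$
*In particular, for $c=2$ we have $n_{\rm seg}=O(\sqrt D)$ and $n_{\rm hid}=\Omega(D/\log D)$.*

Distinct tasks of an environment are at total variation distance $1-p^c$, so $c$ measures dissimilarity. As $D\to\infty$, we have $n_{\rm hid}=n_{\rm seg}^{\kappa+o(1)}$ with the following exponent.

| Dissimilarity | $c\le1$ | $1\le c\le2$ | $c\ge2$ |
|---|---|---|---|
| Exponent $\kappa$ | $1$ | $c$ | $c/(c-1)$ |

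For this family, the table makes the trade-off suggested in [7] exact. Boundaries are worth little when tasks are very similar or very different, and their value peaks in between.

The example also shows that long episodes are expensive. Take $c=2$ and $D=\lfloor p^{-2m}/2\rfloor\ge2$. Let the loss of a representation indicate that none of its features fits all $m$ rounds of an episode. The useful representation has expected loss 0, and the other has expected loss at least $1/2$. Choosing between them takes $O(p^{-m})$ segmented tasks but $\tilde\Omega(p^{-2m})$ unsegmented ones. Hence some exponential dependence on $m/K$ is unavoidable in the next two theorems.

**Assumption 4.5.** The episode loss $F(\theta;e)$ lies in $[0,1]$. As a function of the Euclidean parameter $\theta$, it is $G$-Lipschitz and $\beta$-smooth.

Convexity is not required. We also allow distribution shifts: a fresh task at round $r$ is drawn from $\mathbb P_r$, where the deterministic sequence $(\mathbb P_r)$ changes at most $S$ times. Let $J_t$ be the episodic objective for the distribution in force at the first round of update $t$.

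**Theorem 4.6.** *Let $p\in[1/2,1)$ be known. Then $\Gamma\le3e^{7m/K}$, and each update of SKIP reads $O(K+m)$ rounds in expectation. If $S=0$, every bounded measurable $\varphi$ satisfies*
$$\mathbb E[\xi\,\varphi(e)\mid\text{past}]=\int\varphi\,d\mu_m .$$
*For general $S$, under Assumption 4.5 and with $\alpha=(\Gamma G)^{-1}\sqrt{2(S+1)/(\beta T)}$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla J_t(\theta_t)\|^2\le\Gamma G\sqrt{\frac{2\beta(S+1)}{T}}+\frac{2\Gamma G^2S}{T}.$$

For $m=O(K)$ and $S=0$, this is the usual rate of stochastic gradient descent on true episodes [24], up to a constant. For episodes of fixed length we can also remove the knowledge of $p$.

**Theorem 4.7.** *Let $\mathbb P$ be fixed, and suppose it is known only that $2\le K_0\le K\le K_1$. Let $A:(\mathcal Z^m)^n\to\mathbb B$ be measurable and let $\epsilon,\delta\in(0,1)$. Then $\int A\,d\mu_m^{\otimes n}$ can be estimated to accuracy $\epsilon$, with probability $1-\delta$, from*
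$$(K_1+m)\,e^{O(m/K_0)}\,\frac{n^2}{\epsilon^2}\,\mathrm{polylog}\frac{2n}{\epsilon\delta}$$
*rounds in expectation. For $n=1$, the running time is polynomial in this bound and in the cost of evaluating $A$.*

The case $n=1$ answers an arbitrary statistical query about episodes. So for $m=O(K_0)$, efficient statistical-query meta-learners can be simulated efficiently without boundaries.

This does not extend to all efficient learners. Let $w\in\mathbb F_2^d$ be a uniformly random secret. A task is a uniform bit $\sigma$ that permutes the two labels, and an observation is $(x,\langle w,x\rangle+\sigma)$ with $x$ uniform. A *one-shot predictor* receives one observation from a fresh task and labels a second input from that task.

The LPN assumption at rate $\eta$ says that no randomized polynomial-time algorithm recovers $w$ with non-negligible probability from samples $(a,\langle w,a\rangle+\mathrm{Bernoulli}(\eta))$ with $a$ uniform.

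**Theorem 4.8.** *Fix $p\in[1/2,1)$. From $O(d)$ segmented tasks, a polynomial-time learner finds a perfect one-shot predictor with probability $1-2^{-\Omega(d)}$. Under the LPN assumption at rate $q/2$, no polynomial-time learner on the unsegmented stream outputs, with probability $2/3$, a one-shot predictor (a possibly randomized circuit) with accuracy at least $0.51$.*

Here the two task models are perfectly separated in loss. Detecting switches is easy given the meta model, and learning the meta model is easy given the switches, but the joint problem is hard.

## 5 Conclusions

In a memoryless switching stream with known rate, hiding the boundaries at most squares the number of tasks needed for testing and bounded estimation, up to logarithms, and this is attained. The same conversion handles prediction under convex Lipschitz losses. Gradient-based meta-training on episodes of typical length pays only a constant factor, while general efficient learners can fail under LPN. The exact logarithmic factors and the case of non-geometric task lengths remain open.

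# Supplementary Material

- Appendices A and B prove the universal conversion and its corollary.
- Appendix C proves the bounds for representation selection.
- Appendices D and E treat SKIP and the case of unknown $p$.
- Appendix F proves the hardness result.

For a signed measure $h$, $\|h\|$ denotes its total variation mass.

## A Proof of Theorem 4.2

### A.1 Unbiased estimation of polynomials

Call $\Psi$ a *polynomial* if it is a finite sum $\Psi(h)=\sum_k T_k[h,\dots,h]/k!$, where $T_k[h_1,\dots,h_k]$ integrates a bounded symmetric Hilbert-valued function against $h_1\otimes\dots\otimes h_k$. Its directional derivatives are
$$\partial^k\Psi(\omega)[h_1,\dots,h_k]=\sum_{i\ge k}\frac{T_i[h_1,\dots,h_k,\omega,\dots,\omega]}{(i-k)!}.$$
The following formula is standard [21]. We include its proof.

**Lemma A.1.** *Let $X_1,X_2,\dots$ be i.i.d. random signed measures with bounded norm and mean $\omega$. Let $M\sim\mathrm{Poisson}(N)$ be independent of them, and set*
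$$U=\sum_k\frac1{k!N^k}\sum_{\substack{i_1,\dots,i_k\le M\\ \text{distinct}}}T_k[X_{i_1},\dots,X_{i_k}].$$
*Then $\mathbb EU=\Psi(\omega)$ and*
$$\mathbb E\|U-\Psi(\omega)\|^2=\sum_{k\ge1}\frac{\mathbb E\|\partial^k\Psi(\omega)[X_1,\dots,X_k]\|^2}{k!\,N^k}.$$

*Proof.* The expected number of ordered $k$-tuples of distinct indices is $N^k$, which gives the mean.

In $\|U\|^2$, consider an $i$-tuple and a $j$-tuple that share exactly $k$ indices. There are $\binom ik\binom jk k!$ patterns of sharing. Each occurs $N^{i+j-k}$ times in expectation. Averaging out the unshared variables gives
$$\mathbb E\|U\|^2=\sum_{k\ge0}\frac1{k!N^k}\sum_{i,j\ge k}\mathbb E\left\langle\frac{T_i[X_1,\dots,X_k,\omega,\dots,\omega]}{(i-k)!},\frac{T_j[X_1,\dots,X_k,\omega,\dots,\omega]}{(j-k)!}\right\rangle .$$
The inner sum equals $\mathbb E\|\partial^k\Psi(\omega)[X_1,\dots,X_k]\|^2$, and the term $k=0$ is $\|\Psi(\omega)\|^2$. ∎

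### A.2 Inverting the renewal equation

Consider finite signed measures on sequences of length $0,\dots,L$. Multiply two such measures by concatenating sequences and discarding results longer than $L$. This product is associative and satisfies $\|hh'\|\le\|h\|\|h'\|$. Its unit $\mathbf 1$ is the point mass at the empty sequence. A measure $h$ with no mass on the empty sequence satisfies $h^{L+1}=0$.

Let $W_m$ be the law of the first $m$ rounds of the stream, and define
$$\nu=\sum_{m=1}^Lqp^{m-1}\mu_m,\qquad\omega=q\sum_{m=1}^LW_m,\qquad\lambda=qL.$$
Conditioning on the first boundary gives
$$W_m=p^{m-1}\mu_m+\sum_{i=1}^{m-1}qp^{i-1}\mu_i\otimes W_{m-i}.$$
Hence $\omega=\nu+\nu\omega$, and so
$$u:=(\mathbf 1+\omega)^{-1}=\mathbf 1-\nu,\qquad\|u\|\le2. \tag{3}$$

For $h$ with no mass on the empty sequence, define
$$V(h)=\mathbf 1-(\mathbf 1+h)^{-1}=\sum_{j=1}^L(-1)^{j-1}h^j,\qquad\Psi(h)=\int A\,d\big(V(h)^{\otimes n}\big).$$
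Then $\Psi$ is a polynomial and $V(\omega)=\nu$. The measure $\nu$ is the law of a segmented task, restricted to lengths at most $L$. Therefore
$$\|\Psi(\omega)-\bar A\|\le np^L\le\epsilon/2. \tag{4}$$

For a window $Y$, let $X=q\sum_{m=1}^L\delta_{Y_{1:m}}$. If $Y\sim W_L$, then $\mathbb EX=\omega$. Expanding each factor $V(h)$ shows that the sum $U$ in step 5 of SPLICE is exactly the statistic of Lemma A.1 for this $\Psi$.

**Lemma A.2.** *For any windows and any $k\ge1$,*
$$\|\partial^k\Psi(\omega)[X_1,\dots,X_k]\|\le(4\lambda n)^k.$$

*Proof.* Since $\mathbf 1+\omega+h=u^{-1}(\mathbf 1+uh)$,
$$V(\omega+h)=\nu+\sum_{k\ge1}(-1)^{k-1}(uh)^ku.$$
It follows that
$$\partial^kV(\omega)[X_1,\dots,X_k]=(-1)^{k-1}\sum_{\pi}uX_{\pi(1)}uX_{\pi(2)}\cdots uX_{\pi(k)}u,$$
where $\pi$ ranges over permutations of $\{1,\dots,k\}$.

Each $X_i$ has one atom of mass $q$ at every length $1,\dots,L$. A choice of one atom from each $X_i$ contributes only if the $k$ lengths sum to at most $L$. There are $\binom Lk$ such choices. By (3),
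$$\|\partial^kV(\omega)[X_1,\dots,X_k]\|\le k!\,2^{k+1}q^k\binom Lk\le2^{k+1}\lambda^k\le(4\lambda)^k.$$

Also $\|V(\omega)\|\le1$. The product rule writes the $k$-th derivative of $V^{\otimes n}$ as a sum of $n^k$ terms, one for each assignment of the directions to the $n$ factors. Each term has norm at most $(4\lambda)^k$. Since $\|A\|\le1$, the claim follows. ∎

### A.3 The error bound

First consider an ideal run, in which the windows are i.i.d. from $W_L$ and $M$ is not capped. Lemmas A.1 and A.2 give
$$\mathbb E\|U-\Psi(\omega)\|^2\le\exp(16\lambda^2n^2/N)-1\le e^{\epsilon^2/8}-1\le\epsilon^2/4.$$
Together with (4), this yields $\mathbb E\|U-\bar A\|^2\le\epsilon^2/2$. Projection onto $\mathcal C$ cannot increase the error, because $\bar A\in\mathcal C$.

In the actual run, each discarded stretch contains a boundary with probability at least $1-p^H$. When it does, the next window has law $W_L$, independently of everything recorded earlier and of any earlier history. The two runs can therefore be coupled to agree except with probability
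$$2Np^H+\Pr(M>2N)\le\frac{\epsilon^2}{16}+\frac1N\le\frac{\epsilon^2}8.$$
Here we used Chebyshev's inequality and $N\ge128(\ln2)^2/\epsilon^2$. The squared error never exceeds 4, so $\mathbb E\|\hat A-\bar A\|^2\le\epsilon^2$.

Finally, the algorithm reads at most $2N(H+L)$ rounds, and $\lambda\le1+\ln(2n/\epsilon)$. This gives the stated count. ∎

## B Proof of Corollary 4.3

(a) Let $A\in\{0,1\}$ be the test, so that $\bar A\le1/3$ on one class and $\bar A\ge2/3$ on the other. Apply Theorem 4.2 with $\epsilon=1/12$ and threshold at $1/2$. The error probability is at most $36\epsilon^2=1/4$.

(b) For each test input $x$, apply SPLICE to the prediction $A(\cdot\,;x)$, using the same windows for all $x$. By Jensen's inequality, the mean prediction $\bar A(x)$ has no larger expected loss than $A$. Replacing it by $\hat A(x)$ adds at most $\mathbb E\|\hat A(x)-\bar A(x)\|\le\epsilon$.

(c) Let $\ell=\lceil\log_2(1/\delta)\rceil$, $r_j=2^{-j}$ and $\theta_0=0$. For $j=0,\dots,\ell-1$, let $A_j$ be the projection of $A$ onto the ball of radius $r_j$ around $\theta_j$. Apply SPLICE to $(A_j-\theta_j)/r_j$ on the next part of the stream, with $\epsilon^2=1/(160\ell)$. Undo the rescaling to obtain $\theta_{j+1}$.

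We always have $\|\theta_{j+1}-\theta_j\|\le r_j$. By Markov's inequality and a union bound, with probability at least $0.9$ every stage also satisfies $\|\theta_{j+1}-\mathbb EA_j\|\le r_j/4$, where the expectation treats $\theta_j$ as fixed. Work on this event and output $\hat\theta=\theta_\ell$.

Fix $\theta^*\in\mathbb B$ and put $\Delta=\mathbb E\|A-\theta^*\|$. If $\|\theta_j-\theta^*\|\le r_j$, then the projection does not increase distances to $\theta^*$, so $\|\mathbb EA_j-\theta^*\|\le\Delta$. If moreover $\Delta\le r_j/4$, then $\|\theta_{j+1}-\theta^*\|\le r_{j+1}$.

If $\Delta\le r_j/4$ for all $j<\ell$, induction gives an error of at most $r_\ell\le\delta$. Otherwise, let $j$ be the first index with $\Delta>r_j/4$. Then $\|\theta_j-\theta^*\|\le r_j$, and the remaining moves total at most $2r_j$. The error is at most $3r_j<12\Delta$. ∎

## C Proof of Theorem 4.4

### C.1 Lower bounds

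We treat both cases together. Put $s=1$ for $n$ segmented tasks, and $s=2$ for $R=\lceil nK\rceil$ unsegmented rounds. We may assume $1\le n\le D$.

Let $\mathbb Q$ be the reference law in which all bits are independent Bernoulli$(\gamma)$. When $s=1$, the task lengths keep their geometric law under $\mathbb Q$.

*Truncation.* Set $\bar n=400n$, and let $m$ be the least integer with $p^m\le1/(200\bar n)$. Then $p^{-m}\le400\bar n$ and $qm\le\ln(400\bar n)$. Let $\mathcal E$ be the event that the data contain at most $\bar n$ tasks, each with at most $m$ rounds. The expected number of tasks is at most $2n$, so
$$\Pr(\mathcal E^c)\le\frac1{200}+\bar np^m\le0.01.$$

Let $j_r$ be the feature of the task at round $r$. The likelihood ratio of environment $b$ with respect to $\mathbb Q$ is $Z=\mathbb E_{\rm hid}\prod_r(z_{r,b,j_r}/\gamma)$. Here $\mathbb E_{\rm hid}$ averages over the features and, when $s=2$, over the boundaries. Define $\tilde Z$ by inserting $\mathbf 1_{\mathcal E}$ inside this expectation. Then $\tilde Z\le Z$ and $\mathbb E_{\mathbb Q}\tilde Z\ge0.99$.

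*Second moment.* Take two independent copies of the hidden variables. When $s=1$ they share the observed boundaries. Then
$$\mathbb E_{\mathbb Q}\tilde Z^2=\mathbb E\left[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\,\gamma^{-\#\{r:\,j_r=j_r'\}}\right].$$

Cut time at every boundary of either copy, and call the resulting intervals *cells*. At the start of each cell at least one feature is freshly drawn. Given the boundaries, the events that the two features agree on a cell are therefore independent, each with probability $1/D$. A cell of length $\ell$ contributes the factor $1+(\gamma^{-\ell}-1)/D\ge1$.

On $\mathcal E\cap\mathcal E'$ there are at most $2\bar n$ cells, each of length at most $m$. If the boundary processes are continued forever, the cell lengths are i.i.d. with $\Pr(\ell>k)=p^{sk}$. Stopping at round $R$ only shortens the last cell. Thus
$$\mathbb E_{\mathbb Q}\tilde Z^2\le\left(1+\frac{\mathbb E\gamma^{-\min\{\ell,m\}}}D\right)^{2\bar n}.$$
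Moreover,
$$\mathbb E\gamma^{-\min\{\ell,m\}}=\sum_{k=1}^{m-1}(1-p^s)p^{s(k-1)-ck}+p^{s(m-1)-cm}\le4(1+2qm)\,(p^{-m})^{(c-s)_+}.$$
Consequently,
$$\ln\mathbb E_{\mathbb Q}\tilde Z^2\lesssim\frac{n^{1+(c-s)_+}\log D}{D}.$$

*Conclusion.* Suppose $n$ is at most a sufficiently small multiple of $(D/\log D)^{1/(1+(c-s)_+)}$. Then $\mathbb E_{\mathbb Q}\tilde Z^2\le1.002$. The total variation distance from either environment to $\mathbb Q$ is at most
$$\mathbb E_{\mathbb Q}(1-\tilde Z)_+\le\sqrt{1.002-2(0.99)+1}<0.15.$$
The two environments are then at distance less than $1/3$, so no test has error at most $1/3$ in both. The cases $s=1$ and $s=2$ give the two lower bounds.

### C.2 Upper bounds

*Any $c$.* In each round, subtract the number of ones in representation 1 from the number in representation 0. These differences are i.i.d., with mean $(-1)^b(1-\gamma)$ and variance at most $2D(1-\gamma)$. We have $1-\gamma\ge\min\{c,1\}q$. By Chebyshev's inequality, the sign of their sum identifies $b$ with error at most $0.1$ after $O(DK)$ rounds.

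This gives $n_{\rm hid}\lesssim D$. It also gives $n_{\rm seg}\lesssim D$, because $n$ tasks contain at least $nK/2$ rounds with probability at least $1-4/n$.

*Segmented, $c>1$.* Let $m$ be the least integer with $D\gamma^m\le0.1$. Among $\lceil3p^{-(m-1)}\rceil=O(D^{1/c})$ tasks, one has length at least $m$ with probability at least $1-e^{-3}$. In the first $m$ rounds of the first such task, representation $b$ has a feature that always equals 1. The other representation has one with probability at most $0.1$. This identifies $b$.

*Unsegmented, $c>2$.* Let $n\ge40$, and let $m$ be the largest integer with $p^m\ge10/n$, so that $p^m<20/n$. The first $\lfloor n/2\rfloor$ tasks end by round $R$ with probability at least $1-2/n$. One of them has length at least $m$ with probability at least $1-e^{-4}$. In that case some feature of representation $b$ has $m$ consecutive ones.

In the other representation, a maximal run of ones starts at round 1 or just after a zero. Since $1-\gamma\le cq$, the expected number of runs of length at least $m$ is at most
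$$D\big(1+R(1-\gamma)\big)\gamma^m\le D(1+2cn)(20/n)^c.$$
This is below $0.1$ when $n$ is a large enough multiple of $D^{1/(c-1)}$. Choosing the representation that contains such a run then has error below $1/3$. ∎

## D Proof of Theorem 4.6

Since $p^g\le1/e$ and $p\ge1/2$, we have $1+2a_0\le3$ and $a_1\le3.2q$. Hence $\Gamma\le3e^{7m/K}$. An update reads at most $g+1+(m-1)(1+ga_1)=O(K+m)$ rounds in expectation.

Suppose $S=0$, and condition on the past, including the hidden current task. Averaging over the first jump and its weight replaces the task transition by $(1+a_0)Q^{g+1}-a_0Q$. By (2), this equals $\Pi$. In the same way, each later jump is replaced by $I$. Observations are independent given their tasks, so $\mathbb E[\xi\varphi(e)\mid\text{past}]=\int\varphi\,d\mu_m$.

For general $S$, let $E_t$ be the event that $\mathbb P_r$ is not constant over the rounds read in update $t$. Couple this update with one in which the distribution stays at its value in the first of those rounds. The two agree outside $E_t$, so
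$$\big\|\mathbb E[\xi\nabla F(\theta_t;e)\mid\text{past}]-\nabla J_t(\theta_t)\big\|\le2\Gamma G\Pr(E_t\mid\text{past}).$$
Smoothness and $\|\nabla J_t\|\le G$ then give
$$\alpha\,\mathbb E\|\nabla J_t(\theta_t)\|^2\le\mathbb E\big[J_t(\theta_t)-J_t(\theta_{t+1})\big]+2\alpha\Gamma G^2\Pr(E_t)+\frac{\beta\alpha^2\Gamma^2G^2}2.$$

Different updates read disjoint sets of rounds, so $\sum_t\mathbf 1_{E_t}\le S$. The objective $J_t$ is constant on at most $S+1$ consecutive stretches of updates, and takes values in $[0,1]$. Therefore $\sum_t[J_t(\theta_t)-J_t(\theta_{t+1})]\le S+1$ on every sample path. Summing over $t$, dividing by $\alpha T$ and substituting $\alpha$ proves the bound. ∎

## E Proof of Theorem 4.7

We build estimators indexed by two guesses of $p$, each accurate if *either* guess is right. Below, $C$ denotes absolute constants.

*Signed kernels.* Put $g=\lfloor K_0\rfloor\ge2$ and $y=p^g$. Since $p\ge1-1/K_0$, we have $y\in[1/4,1]$. Let $f(x)=g(1-x^{1/g})/x$. This function and its first three derivatives are bounded on $[1/4,1]$, uniformly in $g$. Also $f(1)=0$ and $yf(y)/g=1-p$.

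For $s,t\in[1/4,1]$, let $\chi_{s,t}$ be the polynomial of degree at most 2 that interpolates $f$ at $1,s,t$, in the Hermite sense at repeated nodes. By Newton's interpolation formula, its coefficients are bounded by $C$, and
$$|\chi_{s,t}(y)-f(y)|\le C|y-s||y-t|.$$
Define $\Lambda_{s,t}=Q+g^{-1}Q^g\chi_{s,t}(Q^g)$. By (1),
$$\Lambda_{s,t}=I+\tau(I-\Pi),\qquad|\tau|\le C|y-s||y-t|/g. \tag{5}$$

*Sampling.* For now, suppose each episode starts from an independent fresh task. Make $m-1$ independent jumps. A jump equals each of $g$, $2g$ and $3g$ with probability $1/(6g)$, and equals 1 otherwise. Its mean is at most 2.

Weight a jump of size $j$ by the coefficient of $Q^j$ in $\Lambda_{s,t}$, divided by the probability of that jump. Let $\xi_{s,t}$ be the product of the weights. Each weight has second moment at most $1+C/g$, so $\mathbb E\xi_{s,t}^2\le v:=e^{Cm/K_0}$. The same recorded episodes serve for all pairs $(s,t)$.

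The random measure $X=\xi_{s,t}\delta_e$ has mean $\mu^{s,t}$, the episode measure generated by the kernel $\Lambda_{s,t}$. Expanding the product of the kernels (5) gives
$$\big\|(\mu^{s,t})^{\otimes n}-\mu_m^{\otimes n}\big\|\le(1+2|\tau|)^{mn}-1. \tag{6}$$

*Good pairs.* Take a grid $\mathcal N\subset[1/4,1]$ whose mesh is a sufficiently small multiple of $\epsilon/(n(1+m/K_0))$. Let $s^*$ be the grid point nearest to $y$, and call a pair *good* if it contains $s^*$. For good pairs, (6) is at most $\epsilon/18$.

Apply Lemma A.1 to $\Psi(h)=\int A\,dh^{\otimes n}$. For a good pair, the product rule gives
$$\|\partial^k\Psi(\mu^{s,t})[X_1,\dots,X_k]\|\le2n^k\prod_{i=1}^k\|X_i\|.$$
The variance is therefore at most $4(e^{n^2v/N}-1)$. With $N=Cn^2v/\epsilon^2$, the estimate for any given good pair is within $\epsilon/9$ of the target with probability at least $0.9$.

Repeat this independently $C\log(2|\mathcal N|/\delta)$ times. For each pair, let $\hat A_{s,t}$ be an estimate that lies within $2\epsilon/9$ of a majority of its repetitions, or any of them if none does. By Hoeffding's inequality and a union bound, with probability $1-\delta/2$ all good pairs have error at most $\epsilon/3$.

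*Selection.* Choose $\hat s$ to minimize the diameter of the row $\{\hat A_{s,t}:t\in\mathcal N\}$, and output $\hat A_{\hat s,\hat s}$. The row of $s^*$ has diameter at most $2\epsilon/3$, so the selected row does too. The selected row contains the good entry $\hat A_{\hat s,s^*}$. Hence the error is at most $\epsilon$.

*Cost.* Let $\bar M$ be the expected total number of episodes. Discard $\lceil K_1\ln(2\bar M/\delta)\rceil$ rounds before each episode. As in Appendix A.3, this realizes the independent fresh starts except with probability $\delta/2$. The stated number of rounds follows. For $n=1$, each estimate is the weighted sum $N^{-1}\sum_i\xi_{s,t}^{(i)}A(e_i)$ and the grid has polynomial size, so the procedure runs in polynomial time. ∎

## F Proof of Theorem 4.8

*With boundaries.* A task has at least two rounds with probability $p\ge1/2$. Adding its first two observations cancels $\sigma$ and gives a noiseless equation $(a,\langle w,a\rangle)$ with $a$ uniform. From $O(d)$ tasks these equations have full rank with probability $1-2^{-\Omega(d)}$. Gaussian elimination then finds $w$, and the predictor $h(x,y,x')=y+\langle w,x+x'\rangle$ is perfect.

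*Without boundaries.* Let $(a_r,\langle w,a_r\rangle+\zeta_r)$ be LPN samples with noise rate $q/2$. Draw $(x_1,y_1)$ uniformly, and set
$$x_{r+1}=x_r+a_r,\qquad y_{r+1}=y_r+\langle w,a_r\rangle+\zeta_r .$$
The inputs $x_r$ are independent and uniform. The bits $\sigma_r=y_r+\langle w,x_r\rangle$ are independent of the inputs. They start uniform and flip independently with probability $q/2$ at each step. This is exactly the unsegmented stream, because a fresh task differs from the previous one with probability $1/2$.

Suppose a learner run on this stream returns a predictor $h$ with accuracy at least $0.51$. Given $a$, draw $(x,y)$ uniformly and output $y+h(x,y,x+a)$. For uniform $a$, the triple $(x,y,x+a)$ is distributed as a one-shot test case. The output therefore equals $\langle w,a\rangle$ with probability at least $0.51$.

The Goldreich–Levin theorem [25] states that, given such a predictor for $\langle w,\cdot\rangle$, one can compute in polynomial time a list that contains $w$ with probability at least $1/2$. A random element of this list equals $w$ with non-negligible probability, which contradicts the LPN assumption. ∎
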